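# The Cost of Expurgation in Deterministic Identification over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rates $R<1/4$, deterministic identification codes of size $n^{Rn}$ can be obtained from random Gaussian codebooks and from concatenated Reed–Solomon codes. We ask how much of such a codebook can be kept at higher rates if the decoder is arbitrary. We consider fixed error probabilities below $1/2$ and fast fading with a finite fourth moment, assuming either side information at the receiver or a nonzero mean. This includes the AWGN channel. For $1/4<R<1/2$, the largest identification subcode of a random Gaussian codebook keeps a fraction $\exp(-\Theta(n^{2R}))$ of the codewords, with high probability. A linear code over a prime field of size at most $n$, with the natural amplitude modulation, can keep at most a fraction $\exp(-\Omega(n^{2R}))$. For suitable concatenated Reed–Solomon codes the exponent $2R$ is exact. Thus no decoder makes these codebooks work above rate $1/4$, yet giving up $o(n)$ message bits does. The positive results follow from a general expurgation theorem for codebooks with bounded second and fourth moments.

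## I. Introduction

A receiver that waits for an alarm or a wake-up signal only has to decide whether one particular message was sent. This is the identification problem of Ahlswede and Dueck [2]. Its version without randomization at the encoder, deterministic identification (DI), goes back to JaJa [3].

For Gaussian and fading channels, DI codes of length $n$ have size $n^{Rn}$ [4]. Vorobyev, Deppe and Boche [1] proved the upper bound $R\le 1/2$ and achieved every $R<1/4$ for wide classes of fading distributions. They used concatenated Reed–Solomon codes and lightly expurgated random Gaussian codebooks, with Euclidean balls as decoding regions.

Later work changed both the codebook and the decoder. The galaxy codes of [5] reach $R=3/8$ on the AWGN channel. Colomer, Deppe, Boche and Winter [6] reached the capacity $1/2$ with nested spherical codes and tests on one-dimensional projections. The value $1/2$ has since been obtained for Bernoulli and Poisson channels [7] and for more general additive Gaussian channels [8].

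These results do not tell us whether the codebooks of [1] had to be replaced. Their constructions make sense for all $R<1/2$, with minimum distance about $n^{1/2-R}$, so any two codewords are still easy to distinguish. Would a better decoder make them DI codes? If not, how many codewords must be deleted? To our knowledge these questions have not been studied. The packing converse of [1] compares two codewords at a time and cannot answer them.

### A. Our contribution

The first result is an expurgation theorem. Every codebook with minimum distance $d\ge1$ and bounded second and fourth moments contains a DI code with a fraction $\exp(-O(n/d^2+\ln^2n))$ of its codewords. The codebook needs no layered structure.

The second result is a converse that holds for all decoders. For $1/4<R<1/2$, a DI subcode can keep at most a fraction $\exp(-\Omega(n^{2R}))$ of a typical random Gaussian codebook. The same holds for every linear code over a prime field of size at most $n$ with the natural amplitude modulation. For random codebooks the two results match up to a constant factor in the exponent.

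We also show that a receiver with side information that subtracts the expected codeword and applies one common test cannot exceed rate $1/4$, whatever the codebook.

Finally, on the AWGN channel we show that a loss of order $n^{2R}$ nats is unavoidable for every DI codebook that must also be decodable at noise variance $n^{-2R}$, where $1/4<R<1/2$.

### B. Outline

Section II fixes the model, and Section III states and discusses the results. Section IV proves the expurgation theorem. Section V gives the main tool for the converses. Sections VI and VII treat random and linear codebooks. Section VIII contains the remaining proofs, and Section IX concludes.

## II. Notations and definitions

Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. Information is measured in nats, and $\mathrm{KL}$ denotes relative entropy. We write $(x)_+=\max(x,0)$, and $\varphi_s$ is the density of $N(0,s^2I_n)$.

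### A. Channels and DI codes

The channel is
$$y_t=h_tx_t+z_t,\qquad t\in[n].$$
The $h_t$ are i.i.d. copies of a real random variable $h$. The $z_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the fading. A receiver with channel side information (CSI) observes $(\mathbf h,\mathbf y)$, and a receiver without CSI observes only $\mathbf y$.

**Definition 1.** The channel is *admissible* if $0<\mathbb Eh^4<\infty$ and, in addition, the receiver has CSI or $\mathbb Eh\ne0$.

The AWGN channel is the case $h=1$. Throughout, we fix an admissible channel, a power $A>0$ and an error level $\lambda\in(0,1/2)$. Implied constants may depend on all fixed parameters.

**Definition 2.** A finite set $\mathcal U\subset\mathbb R^n$ is a *DI code* if every $\mathbf u\in\mathcal U$ satisfies $\|\mathbf u\|^2\le An$ and has a decoding region $D_{\mathbf u}$ with the following property. The observation falls in $D_{\mathbf u}$ with probability at least $1-\lambda$ when $\mathbf u$ is sent, and with probability at most $\lambda$ when any other word of $\mathcal U$ is sent.

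Probabilities are taken over noise and fading. Decoding regions may overlap.

**Definition 3.** The *expurgation cost* of a finite codebook $\mathcal C\subset\mathbb R^n$ is
$$\Delta(\mathcal C)=\min\left\{\ln\frac{|\mathcal C|}{|\mathcal U|}:\ \mathcal U\subseteq\mathcal C\text{ is a DI code}\right\}.$$

Put $\tilde h=|h|$ with CSI and $\tilde h=h$ without CSI. Our bounds involve the constants
$$\kappa=(1-2\lambda)\ln\frac{1-\lambda}{\lambda},\qquad V(B)=\frac{\sigma^2+6\sqrt B\,\mathrm{Var}\,\tilde h}{(\mathbb E\tilde h)^2}.$$
For the AWGN channel, $V(B)=\sigma^2$.

### B. Standard facts

**(F1) I-MMSE relation [12].** Let $\mathbf X$ have a finite second moment, and let $\mathbf G$ be an independent standard normal vector. Put $\mathbf Y_\gamma=\mathbf X+\gamma^{-1/2}\mathbf G$. Then
$$\frac{d}{d\gamma}I(\mathbf X;\mathbf Y_\gamma)=\frac12\,\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y_\gamma]\|^2,$$
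and the right side is nonincreasing in $\gamma$.

**(F2) Poisson summation, see [13].** For a full-rank lattice $\Lambda\subset\mathbb R^m$, the sum $\sum_{\mathbf v\in\Lambda}e^{-\|\mathbf v-\mathbf y\|^2/2s^2}$ is maximal at $\mathbf y=0$. Its value there is at least $(\sqrt{2\pi}s)^m/\det\Lambda$.

**(F3) Berry–Esseen theorem [17].** Let $\zeta_t$ be independent and centered, with total variance $v^2$. The distribution functions of $\sum_t\zeta_t$ and of $N(0,v^2)$ differ by at most $6v^{-3}\sum_t\mathbb E|\zeta_t|^3$.

## III. New Results and Discussion

### A. Expurgation

The following statement is established in the proofs of Theorems 6 and 7 of [1].

**Theorem 1 ([1]).** *Fix $a,B,P>0$. Suppose that $\mathcal C$ has minimum distance at least $n^{1/4+a}$ and that all its words satisfy*
$$\|\mathbf u\|^2\le An,\qquad \|\mathbf u\|_4^4\le Bn. \tag{1}$$
*Without CSI, suppose also that $|\|\mathbf u\|^2-Pn|\le\sqrt n\ln n$. Then for large $n$, $\mathcal C$ is a DI code with balls as decoding regions.*

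We prove a counterpart for smaller distances.

**Theorem 2.** *Fix $B>0$ and let $n$ be large. If $\mathcal C$ satisfies (1) and has minimum distance at least $d\ge1$, then*
$$\Delta(\mathcal C)\le 570\,V(B)\ln\frac4\lambda\cdot\frac n{d^2}+O(\ln^2n).$$
*The verifier for the subcode uses $O(\ln n)$ linear statistics.*

Testing projections at several scales is an idea from [5], [6]. Restricting a set to a sphere, so that no point is an average of others, is due to Behrend [10]. Our random choice of spheres is modeled on random ball partitions [11]. The additional point is that a two-sided test needs only a thin empty layer around each sphere. This gives the cost $n/d^2$, which the next theorem shows to be optimal for $d$ of order $n^{1/2-R}$, $1/4<R<1/2$.

### B. Random Codebooks

**Theorem 3.** *Let $0<P<A$, and let $\mathcal C$ consist of $\lceil n^{Rn}\rceil$ independent $N(0,PI_n)$ vectors.*

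1. *If $0<R<1/4$, then $\Delta(\mathcal C)\to0$ in probability.*
2. *If $1/4<R<1/2$, then with probability tending to one*
$$\frac{\kappa\sigma^2}{60P\,\mathbb Eh^2}\,n^{2R}\ \le\ \Delta(\mathcal C)\ \le\ \frac{1200\,V(3A^2)\ln(4/\lambda)}{P}\,n^{2R}.$$

Claim 1 is essentially contained in [1] and is included for comparison. As $R$ crosses $1/4$, the cost jumps from $o(1)$ to more than $\sqrt n$. For the AWGN channel and $\lambda\le1/3$, claim 2 says that
$$\Delta(\mathcal C)\asymp\frac{\sigma^2}{P}\,n^{2R}\ln\frac1\lambda$$
with absolute constants. Unlike the capacity, the cost depends on the signal-to-noise ratio.

The failure is not caused by a few bad codewords. The words that meet the power constraint and admit a decoding region against all of $\mathcal C$ form a DI code. Hence they make up at most a fraction $e^{-\Delta(\mathcal C)}$ of the codebook.

### C. Linear Codes

For a prime $q$, we map $j\in\{0,\dots,q-1\}=\mathbb F_q$ to the amplitude
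$$\sqrt A\left(\frac{2j}{q-1}-1\right). \tag{2}$$
This is the equally spaced alphabet used in [1].

**Theorem 4.** *Fix $1/4<R<1/2$, let $n$ be large, and let $q\le n$ be prime. Let $\mathcal C$ be the image under (2) of any linear code in $\mathbb F_q^n$ with at least $n^{Rn}$ words. Then*
$$\Delta(\mathcal C)\ge\frac{\kappa\sigma^2}{100A\,\mathbb Eh^2}\,n^{2R}.$$

**Corollary 5.** *Fix $1/4<R<1/2$. Consider linear codes over prime fields of size $q=n^{R+o(1)}$, with dimension $n-o(n)$ and Hamming distance $n^{1-o(1)}$. Their images under (2) satisfy $\Delta(\mathcal C)=n^{2R+o(1)}$.*

The concatenation of [1] provides such codes. Take a prime $q\in[n^R,2n^R]$ and $n_1=\lceil\ln n\rceil$. Use an inner $[n_1,n_1-1,2]$ Reed–Solomon code. Use an outer Reed–Solomon code over $\mathbb F_{q^{n_1-1}}$ of length $n_2=\lfloor n/n_1\rfloor$ and distance $\lceil n_2/\ln n\rceil$. Concatenate them $\mathbb F_q$-linearly and pad with zeros. The result is not a DI code for any decoder, but it contains a DI code of the same asymptotic rate $R$.

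The construction in [1] also allows extension fields for the inner code. We make no converse claim for those fields, or for labelings other than (2).

**Remark 1.** Consider slow fading with CSI and outage probability $\eta$, where $\mathbb P(h=0)<\eta<1$. Here $h$ is constant over the block, and the error bounds must hold for every $h$ in a set of probability at least $1-\eta$ [1]. Let $h_0>0$ be the largest number with $\mathbb P(|h|\ge h_0)\ge1-\eta$.

The tests of Section IV, designed for AWGN of variance $\sigma^2/h_0^2$ and applied to $\mathbf y/h$, work for all $|h|\ge h_0$. Conversely, every set of probability at least $1-\eta$ contains a state with $|h|<2h_0$. A receiver facing AWGN of variance $\sigma^2/4h_0^2$ can simulate that state, and Lemma 8 below allows randomized tests. So Theorem 2, claim 2 of Theorem 3, Theorem 4 and Corollary 5 hold for slow fading, with other constants.

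### D. A Common Decoding Region

With CSI, the verifier of [1] checks whether $\mathbf y-\mathrm{diag}(\mathbf h)\mathbf u$ lies in a ball that does not depend on $\mathbf u$. No other shape gives a higher rate.

**Theorem 6.** *Let the receiver have CSI. Suppose that a DI code $\mathcal U$ has decoding regions $\{(\mathbf h,\mathbf y):\mathbf y-\mathrm{diag}(\mathbf h)\mathbf u\in D(\mathbf h)\}$, where $D(\mathbf h)$ does not depend on $\mathbf u$. Then for large $n$,*
$$|\mathcal U|\le2\,(3A\sqrt n\ln^2n)^{n/2}=n^{n/4+o(n)}.$$

Together with [1], this shows that the capacity under such decoders is exactly $1/4$.

### E. Identification and Transmission with One Codebook

The last result assumes neither randomness nor linearity. A weak receiver identifies the message, while a strong receiver decodes it.

**Theorem 7.** *Fix $1/4<R<1/2$. Let $M^*$ be the largest size of a DI code for AWGN of variance $\sigma^2$ that can also be decoded, with average error at most $1/n$, under AWGN of variance $n^{-2R}$. For large $n$,*
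$$\frac{\kappa\sigma^2}{20}\,n^{2R}\ \le\ \frac n2\ln(1+An^{2R})-\ln M^*\ \le\ 1200\,\sigma^2\ln\frac4\lambda\cdot n^{2R}.$$

Without the identification requirement the gap is $O(\sqrt n\ln n)$, as the proof also shows. So identification accounts for the main part of the loss.

## IV. Proof of Theorem 2

With CSI, the receiver first changes the sign of $y_t$ whenever $h_t<0$. In both cases we may therefore assume that the fading coefficient is $\tilde h$, that $\mathbb E\tilde h\neq0$, and that CSI is not used again. Write $V=V(B)$.

**Linear statistics.** Call a unit vector $\boldsymbol\xi$ *flat* if $\frac1n\sum_t(n\xi_t^2)^6\le6^6$. A uniformly random unit vector has $\mathbb E(n\xi_t^2)^6\le11!!=10395$, so it is flat with probability at least $1/2$.

Let $\boldsymbol\xi$ be flat, and let $\mathbf x\in\mathcal C$ be sent. Hölder's inequality and (1) give
$$\sum_t\xi_t^2x_t^2\le6\sqrt B,\qquad \sum_t|\xi_t|^3(1+|x_t|^3)\le\|\boldsymbol\xi\|_{12}^3\,(n^{3/4}+\|\mathbf x\|_4^3)=O(n^{-1/2}).$$
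Thus $\langle\boldsymbol\xi,\mathbf y/\mathbb E\tilde h-\mathbf x\rangle$ is a sum of independent centered terms, with variance between $\sigma^2/(\mathbb E\tilde h)^2$ and $V$. By (F3), uniformly in $\boldsymbol\xi$, $\mathbf x$ and $b>0$,
$$\mathbb P\big(|\langle\boldsymbol\xi,\mathbf y/\mathbb E\tilde h-\mathbf x\rangle|\ge b\big)\le e^{-b^2/2V}+O(n^{-1/2}). \tag{3}$$

**The subcode.** Consider the scales $d_k=2^kd$, $k\ge0$, with $d_k\le2\sqrt{An}$. There are $O(\ln n)$ of them. Put
$$b_k=\sqrt{2V(k+1)\ln(4/\lambda)},\qquad r_k=\frac{d_k^2}{8b_k},\qquad \epsilon_k=\frac{d_k^2}{r_k^2}=\frac{64b_k^2}{d_k^2}.$$
Say that $\mathbf c$ *covers* $\mathbf x$ at scale $k$ if $\|\mathbf x-\mathbf c\|^2\le r_k^2+5d_k^2$. For each $k$ take an independent homogeneous Poisson process $\Pi_k$ in $\mathbb R^n$. Choose its intensity so that a given $\mathbf x$ is covered by one point on average.

A codeword $\mathbf x$ *survives scale $k$* if the following conditions hold.

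1. Exactly one point $\mathbf c\in\Pi_k$ covers $\mathbf x$.
2. This point satisfies $r_k^2-d_k^2/2\le\|\mathbf x-\mathbf c\|^2\le r_k^2$.
3. The direction $\boldsymbol\xi_k(\mathbf x)=(\mathbf x-\mathbf c)/\|\mathbf x-\mathbf c\|$ is flat.

The first condition has probability $1/e$. Given it, $\mathbf x-\mathbf c$ is uniform in a ball, so its direction is uniform and independent of its length. The survival probability is therefore at least
$$\frac1{2e}\cdot\frac{1-(1-\epsilon_k/2)_+^{n/2}}{(1+5\epsilon_k)^{n/2}}\ \ge\ \frac{\min(1,\epsilon_k/2)}{2e}\,e^{-5n\epsilon_k/2}.$$
Here $\epsilon_k=\Omega(1/n)$. Since $\sum_{k\ge0}(k+1)4^{-k}=16/9$,
$$\frac{5n}2\sum_k\epsilon_k\le570\,V\ln\frac4\lambda\cdot\frac n{d^2}.$$
Let $\mathcal U$ be the set of codewords that survive all scales. By independence of the processes and linearity of expectation, some realization gives a set $\mathcal U$ of the required size.

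**Separation.** Let $\mathbf x\ne\mathbf x'$ be in $\mathcal U$, and choose $k$ with $d_k\le\|\mathbf x'-\mathbf x\|<2d_k$. Let $\mathbf c\in\Pi_k$ cover $\mathbf x$. Then
$$2\langle\mathbf x-\mathbf c,\mathbf x'-\mathbf x\rangle=\|\mathbf x'-\mathbf c\|^2-\|\mathbf x-\mathbf c\|^2-\|\mathbf x'-\mathbf x\|^2.$$
If $\mathbf c$ covers $\mathbf x'$, then both words satisfy condition 2 with this $\mathbf c$, and the right side is at most $-d_k^2/2$. Otherwise the right side is at least $5d_k^2-4d_k^2=d_k^2$. In both cases,
$$|\langle\boldsymbol\xi_k(\mathbf x),\mathbf x'-\mathbf x\rangle|\ge\frac{d_k^2}{4r_k}=2b_k. \tag{4}$$

**Errors.** The verifier for $\mathbf x$ accepts if $|\langle\boldsymbol\xi_k(\mathbf x),\mathbf y/\mathbb E\tilde h-\mathbf x\rangle|<b_k$ for all $k$. By (3), it rejects $\mathbf x$ with probability at most
$$\sum_{k\ge0}(\lambda/4)^{k+1}+O(n^{-1/2}\ln n)\le\lambda.$$
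By (3) and (4), it accepts $\mathbf x'$ with probability at most $\lambda/4+O(n^{-1/2})\le\lambda$. ∎

## V. A Necessary Condition for Identification

A test that rejects each neighbor of a codeword also rejects every mixture of neighbors. Mixtures give the classical detection boundary $n^{1/4}$ for a signal of unknown direction in Gaussian noise [9]. We need a version for discrete sets of neighbors that remains useful after most of them have been deleted.

Call a measure $\mu$ on a countable subset of $\mathbb R^n$ *$s$-subgaussian* if
$$\sum_{\mathbf v}\mu(\mathbf v)e^{\langle\boldsymbol\theta,\mathbf v\rangle}\le e^{s^2\|\boldsymbol\theta\|^2/2}\qquad\text{for all }\boldsymbol\theta\in\mathbb R^n.$$
Its total mass may be less than one. Put $\omega=\kappa\sigma^2/(6\,\mathbb Eh^2)$.

**Lemma 8.** *Let $n$ be large, depending only on the channel and $\lambda$, and let $0<s^2\le1/(\sqrt n\ln^2n)$. Let $\mathbf x\in\mathbb R^n$, and let $W\subset\mathbb R^n$ be finite. Suppose that a test, possibly randomized and using CSI, accepts the input $\mathbf x$ with probability at least $1-\lambda$. Suppose that it accepts each input $\mathbf x+\mathbf v$, $\mathbf v\in W$, with probability at most $\lambda$. Then every $s$-subgaussian measure $\mu$ satisfies*
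$$\mu(W)\le e^{-\omega/s^2}.$$

We first prove a one-dimensional estimate.

**Proposition 1.** *Let $w$ take finitely many real values, and let $Y=w+G$ with an independent $G\sim N(0,1)$. For every $\tau\ge0$,*
$$\mathrm{KL}(P_Y\|P_G)\le\tfrac12(\mathbb Ew)^2+\tau^2\,\mathbb Ew^2+\mathbb E(|w|-\tau)_+^2.$$

*Proof.* The left side equals $\frac12\mathbb Ew^2-I(w;Y)$. By (F1), $I(w;Y)\ge\frac12\mathbb E(w-\mathbb E[w|Y])^2$. Hence
$$\mathrm{KL}(P_Y\|P_G)\le\tfrac12(\mathbb Ew)^2+\tfrac12\mathrm{Var}\,\mathbb E[w|Y].$$
Write $w=w'+w''$, where $w'$ is $w$ clipped to $[-\tau,\tau]$. The last term is at most $\mathrm{Var}\,\mathbb E[w'|Y]+\mathbb E(w'')^2$. Pinsker's inequality, applied to the posterior and the prior of $w$, gives
$$\mathrm{Var}\,\mathbb E[w'|Y]\le2\tau^2I(w;Y)\le\tau^2\,\mathbb Ew^2.\qquad∎$$

*Proof of Lemma 8.* The receiver can subtract $\mathrm{diag}(\mathbf h)\mathbf x$, so assume $\mathbf x=0$. Assume also that $\mu(W)=e^{-L}>0$. Draw $\mathbf v$ from $\nu=e^L\mu|_W$ and send it through the channel. Let $Q_1$ be the law of $(\mathbf h,\mathbf y)$, and let $Q_0$ be the law of $(\mathbf h,\mathbf z)$. Data processing through the test gives
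$$\kappa\le\mathrm{KL}(Q_1\|Q_0). \tag{5}$$

Put $m_2=\mathbb Eh^2/\sigma^2$, $m_4=\mathbb Eh^4/\sigma^4$, $\tau=2s\sqrt{\ln n}$ and $\hat{\mathbf v}=\mathbb E[\mathbf v|\mathbf h,\mathbf y]$. Expand the divergence by the chain rule over the pairs $(h_t,y_t)$. Conditionally on $h_t$ and the earlier pairs, apply Proposition 1 to $w=h_tv_t/\sigma$ with threshold $|h_t|\tau/\sigma$.

The coefficient $h_t$ is independent of $\mathbf v$ and the earlier pairs jointly. By Jensen's inequality, the conditional mean of $v_t$ given the earlier pairs has second moment at most $\mathbb E\hat v_t^2$. Summing over $t$, we get
$$\mathrm{KL}(Q_1\|Q_0)\le\frac{m_2}2\mathbb E\|\hat{\mathbf v}\|^2+m_4\tau^2\,\mathbb E\|\mathbf v\|^2+m_2\,\mathbb E\sum_t(|v_t|-\tau)_+^2. \tag{6}$$

To bound these terms, note that for any probability measure $\nu'\ll\nu$ and any function $f$, Jensen's inequality gives
$$\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+L+\ln\sum_{\mathbf v}\mu(\mathbf v)e^{f(\mathbf v)}. \tag{7}$$
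Optimizing over linear $f$, as in [14], yields $\|\mathbb E_{\nu'}\mathbf v\|^2\le2s^2(\mathrm{KL}(\nu'\|\nu)+L)$. Take $\nu'$ to be the posterior of $\mathbf v$ and average. Since $I(\mathbf v;\mathbf h,\mathbf y)\le\frac{m_2}2\mathbb E\|\mathbf v\|^2$, we obtain
$$\mathbb E\|\hat{\mathbf v}\|^2\le2s^2L+m_2s^2\,\mathbb E\|\mathbf v\|^2. \tag{8}$$

Next, fix $S\subseteq[n]$. Average the subgaussian inequality over $\boldsymbol\theta$ with independent $N(0,1/2s^2)$ coordinates in $S$ and zeros elsewhere. This gives
$$\sum_{\mathbf v}\mu(\mathbf v)\exp\Big(\sum_{t\in S}\frac{v_t^2}{4s^2}\Big)\le2^{|S|/2}.$$
Let $T=\sum_t(v_t^2/4s^2-\ln n)_+$. Then $e^T\le\prod_t(1+n^{-1}e^{v_t^2/4s^2})$. Expanding the product shows that $\sum\mu\,e^T\le(1+\sqrt2/n)^n\le e^2$. So (7) gives $\mathbb ET\le L+2$, and therefore
$$\mathbb E\sum_t(|v_t|-\tau)_+^2\le4s^2(L+2),\qquad \mathbb E\|\mathbf v\|^2\le4s^2(n\ln n+L+2). \tag{9}$$

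Combine (5), (6), (8) and (9), using $m_2^2\le m_4$:
$$\kappa\le5m_2s^2(L+2)+20m_4s^4\ln n\,(n\ln n+L+2).$$
By the assumption on $s$, the right side is at most $(5m_2+o(1))s^2L+o(1)$, where the $o(1)$ terms depend only on $n$ and the channel. Thus $s^2L\ge\kappa/(6m_2)=\omega$ for large $n$. ∎

In particular, for a DI code $\mathcal U$, a word $\mathbf x\in\mathcal U$ and $\mu$ as in the lemma,
$$\mu(\mathcal U-\mathbf x)\le e^{-\omega/s^2}+\mu(0). \tag{10}$$

## VI. Proof of Theorem 3

Write $M=\lceil n^{Rn}\rceil$.

### A. Claim 1 and the upper bound

A ball of radius $d$ has volume at most $(2\pi ed^2/n)^{n/2}$. The difference of two codewords has density at most $(4\pi P)^{-n/2}$. So a given codeword has another one within distance $d$ with probability at most
$$M\left(\frac{ed^2}{2Pn}\right)^{n/2}. \tag{11}$$
This tends to zero for $d^2=Pn^{1-2R}/2$. By Chebyshev's inequality, a codeword also satisfies the three norm conditions of Theorem 1, with $B=3A^2$, with probability $1-o(1)$.

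Delete all words that violate a norm condition or have a neighbor within distance $d$. By Markov's inequality, the deleted fraction tends to zero in probability. Now apply Theorem 1 if $R<1/4$, and Theorem 2 if $1/4<R<1/2$.

### B. The lower bound

Let $p=\varphi_{\sqrt P}$, $s^2=9Pn^{-2R}$ and $\mathcal C_0=\{\mathbf x\in\mathcal C:\|\mathbf x\|^2\le2Pn\}$. A word lies outside $\mathcal C_0$ with probability at most $(2/e)^{n/2}$. Hence $|\mathcal C\setminus\mathcal C_0|\le e^{-n/10}M$ with probability $1-o(1)$. Define
$$F(\mathbf y)=\frac1M\sum_{\mathbf x\in\mathcal C_0}\frac{\varphi_s(\mathbf x-\mathbf y)}{p(\mathbf x)}.$$
Each codeword contributes at most $M^{-1}(e^2P/s^2)^{n/2}\le\varepsilon$ to $F$, where $\varepsilon=(e/3)^n$. We need a uniform bound of soft-covering type, cf. [15].

**Proposition 2.** *With probability tending to one, $\sup_{\mathbf y}F(\mathbf y)\le2$.*

*Proof.* For fixed $\mathbf y$, $F$ is a sum of $M$ independent terms $\zeta_i\in[0,\varepsilon]$, and $\mathbb EF\le1$. For an integer $k\ge2$,
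$$\mathbb EF^k\le\sum_i\mathbb E\big[\zeta_i(F-\zeta_i+\varepsilon)^{k-1}\big]\le\mathbb EF\cdot\mathbb E(F+\varepsilon)^{k-1}.$$
Induction and Minkowski's inequality give $\mathbb EF^k\le(1+(k-1)\varepsilon)^{k-1}\mathbb EF$. Moreover, $\int\mathbb EF\,d\mathbf y$ is the volume of the ball of radius $\sqrt{2Pn}$, which is at most $(4\pi eP)^{n/2}$.

Term by term, we have
$$\tfrac12\big(F(\mathbf y+\mathbf u)+F(\mathbf y-\mathbf u)\big)\ge F(\mathbf y)e^{-\|\mathbf u\|^2/2s^2}.$$
Raise this to the power $k$, use convexity, and integrate over $\mathbf u$. The result is $\int F^k\ge(2\pi s^2/k)^{n/2}\sup F^k$. For $k=n^2$ it follows that
$$\mathbb E\sup F^k\le(1+k\varepsilon)^k\,(2ePk/s^2)^{n/2}=e^{O(n\ln n)}=o(2^k).$$
Markov's inequality completes the proof. ∎

Fix a codebook with $\sup F\le2$ and $|\mathcal C\setminus\mathcal C_0|\le e^{-n/10}M$. For $\mathbf x\in\mathcal C_0$, define a measure on $\mathcal C_0-\mathbf x$ by
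$$\mu_{\mathbf x}(\mathbf v)=\frac{\varphi_s(\mathbf v)}{2Mp(\mathbf x+\mathbf v)}.$$
Completing the square gives
$$\sum_{\mathbf v}\mu_{\mathbf x}(\mathbf v)e^{\langle\boldsymbol\theta,\mathbf v\rangle}=\tfrac12F(\mathbf x+s^2\boldsymbol\theta)\,e^{s^2\|\boldsymbol\theta\|^2/2}.$$
So $\mu_{\mathbf x}$ is $s$-subgaussian. Also $\mu_{\mathbf x}(0)\le\varepsilon$.

Let $\mathcal U\subseteq\mathcal C$ be any DI code, and put $\mathcal U_0=\mathcal U\cap\mathcal C_0$. The form
$$[\alpha,\beta]=\iint\varphi_s(\mathbf x-\mathbf x')\,\alpha(d\mathbf x)\,\beta(d\mathbf x')$$
on finite signed measures is positive semidefinite. Take $\alpha=\sum_{\mathbf x\in\mathcal U_0}p(\mathbf x)^{-1/2}\delta_{\mathbf x}$, and let $\beta$ have density $\sqrt p$. The inequality $ab\le(a^2+b^2)/2$ gives $[\beta,\beta]\le1$. Together with (10), which applies because $R>1/4$, it also gives
$$[\alpha,\alpha]\le2M\sum_{\mathbf x\in\mathcal U_0}\mu_{\mathbf x}(\mathcal U_0-\mathbf x)\le2M|\mathcal U_0|\,(e^{-\omega/s^2}+\varepsilon).$$
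With $\mathbf G$ standard normal, Jensen's inequality gives
$$[\alpha,\beta]=\sum_{\mathbf x\in\mathcal U_0}\mathbb E\sqrt{p(\mathbf x+s\mathbf G)/p(\mathbf x)}\ge|\mathcal U_0|\,e^{-ns^2/4P}.$$
Since $[\alpha,\beta]^2\le[\alpha,\alpha][\beta,\beta]$, we conclude that
$$\frac{|\mathcal U|}M\le2e^{ns^2/2P}(e^{-\omega/s^2}+\varepsilon)+e^{-n/10}.$$
For $1/4<R<1/2$ we have $ns^2=o(s^{-2})$ and $s^{-2}=o(n)$. Hence
$$\Delta(\mathcal C)\ge(1-o(1))\frac{\omega}{s^2}=(1-o(1))\frac{\kappa\sigma^2n^{2R}}{54P\,\mathbb Eh^2}.\qquad∎$$

## VII. Proofs of Theorem 4 and Corollary 5

### A. Proof of Theorem 4

Replacing $\sigma^2$ by $\sigma^2/A$, we may assume $A=1$. Let $\mathcal L\subseteq\mathbb F_q^n$ be the linear code, and note that $q\ge n^R$. Put
$$\delta=\frac2{q-1},\qquad s=4n^{-R},\qquad b=\frac1{\ln^2n},\qquad \ell=\frac1{\ln^3n}.$$
Then $2<q\delta\le3$. Consider the lattice $\Lambda=\delta\{\mathbf a\in\mathbb Z^n:\mathbf a\bmod q\in\mathcal L\}$. The set $\Gamma=\mathcal C+q\delta\mathbb Z^n$ is a coset of $\Lambda$, and $\mathcal C=\Gamma\cap[-1,1]^n$.

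We will apply (10) to discrete Gaussian measures. A Gaussian step in $\Lambda$ usually leaves the cube, so we freeze coordinates that are close to its boundary.

**Shortened lattices.** For $S\subseteq[n]$, let $\Lambda_S$ consist of the vectors of $\Lambda$ that vanish on $S$. Let $\mu_S$ be the probability measure on $\Lambda_S$ proportional to $e^{-\|\mathbf v\|^2/2s^2}$. It is symmetric. Completing the square and using (F2) shows that it is $s$-subgaussian. In particular, $\mathbb E_{\mu_S}\|\mathbf v\|^2\le ns^2$.

Let $\mathrm{rk}\,S$ be the dimension of the projection of $\mathcal L$ onto $S$, and put $r=\lceil n/\ln q\rceil$. Suppose that $\mathrm{rk}\,S<r$. Then at least $e^{-n}|\mathcal C|$ words of $\mathcal L$ vanish on $S$. So $\Lambda_S$ has dimension $m=n-|S|$ and determinant at most $3^me^n/|\mathcal C|$. Since $\sqrt{2\pi}s/3\le1$, (F2) gives
$$\frac1{\mu_S(0)}\ge\left(\frac{\sqrt{2\pi}\,s}{3e}\right)^n|\mathcal C|\ge1.2^n. \tag{12}$$

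For $\mathbf x\in\mathcal C$ put $\partial\mathbf x=\{t:|x_t|>1-b\}$, and let $\mathcal C_0=\{\mathbf x\in\mathcal C:\mathrm{rk}\,\partial\mathbf x<r\}$. If $\mathbf x\notin\mathcal C_0$, then $\partial\mathbf x$ contains $r$ coordinates on which a uniform codeword has independent uniform symbols. At most a fraction $b+2/q\le2b$ of the symbols have absolute value above $1-b$. Using $q\le n$, we get for large $n$
$$\frac{|\mathcal C\setminus\mathcal C_0|}{|\mathcal C|}\le\binom nr(2b)^r\le\left(\frac{2e}{\ln n}\right)^r\le e^{-n/\ln n}. \tag{13}$$

**A smooth choice of frozen coordinates.** Let $\psi(x)=\exp(-(|x|-1+b)_+^2/\ell^2)$. Define $f_S\ge0$ on $\Gamma$ by
$$f_S(\mathbf x)^2=\prod_{t\in S}\mathbf 1\{|x_t|\le1\}\,(1-\psi(x_t))\prod_{t\notin S}\psi(x_t).$$
For $\mathbf x\in\mathcal C$ we have $\sum_Sf_S(\mathbf x)^2=1$, and $f_S(\mathbf x)>0$ implies $S\subseteq\partial\mathbf x$.

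For general $\mathbf x\in\Gamma$, the same sum equals $\prod_{t:|x_t|>1}\psi(x_t)$. Uniformly in $|x|\le1$, we have $\sum_{j\in\mathbb Z\setminus\{0\}}\psi(x+jq\delta)=O(e^{-\ln^2n})$. Therefore
$$\sum_S\sum_{\mathbf x\in\Gamma}f_S(\mathbf x)^2\le|\mathcal C|\,\big(1+O(e^{-\ln^2n})\big)^n\le2|\mathcal C|. \tag{14}$$

The derivative of $\ln\psi$ is Lipschitz with constant $2/\ell^2$. Suppose that $f_S(\mathbf x)>0$ and $\mathbf v\in\Lambda_S$. Then $\ln f_S(\mathbf x+\mathbf v)-\ln f_S(\mathbf x)$ is at least a linear function of $\mathbf v$ minus $\|\mathbf v\|^2/2\ell^2$. The linear part has mean zero under $\mu_S$, so Jensen's inequality gives
$$\sum_{\mathbf v}\mu_S(\mathbf v)f_S(\mathbf x+\mathbf v)\ge e^{-ns^2/2\ell^2}f_S(\mathbf x). \tag{15}$$

**Counting.** On families of square-summable functions on $\Gamma$, indexed by $S$, define
$$[g,f]=\sum_S\sum_{\mathbf x\in\Gamma}\sum_{\mathbf v\in\Lambda_S}g_S(\mathbf x)f_S(\mathbf x+\mathbf v)\mu_S(\mathbf v).$$
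This form is positive semidefinite. Indeed, for each $S$ it splits over the cosets of $\Lambda_S$, and on each coset its kernel is Gaussian.

Let $\mathcal U\subseteq\mathcal C$ be a DI code. Put $\mathcal U_0=\mathcal U\cap\mathcal C_0$ and $g_S=f_S\mathbf 1_{\mathcal U_0}$. By (14) and (15),
$$[f,f]\le2|\mathcal C|,\qquad [g,f]\ge e^{-ns^2/2\ell^2}|\mathcal U_0|.$$
The arithmetic-geometric mean inequality, the symmetry of $\mu_S$, (10) and (12) give
$$[g,g]\le\sum_{\mathbf x\in\mathcal U_0}\sum_Sf_S(\mathbf x)^2\,\mu_S(\mathcal U_0-\mathbf x)\le|\mathcal U_0|\,(e^{-\omega/s^2}+1.2^{-n}).$$
By the Cauchy–Schwarz inequality and (13),
$$\frac{|\mathcal U|}{|\mathcal C|}\le2e^{ns^2/\ell^2}(e^{-\omega/s^2}+1.2^{-n})+e^{-n/\ln n}.$$
Here $ns^2/\ell^2=16n^{1-2R}\ln^6n=o(n^{2R})$, and $n^{2R}=o(n/\ln n)$. So
$$\Delta(\mathcal C)\ge(1-o(1))\frac{\kappa\sigma^2n^{2R}}{96\,\mathbb Eh^2}.\qquad∎$$

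### B. Proof of Corollary 5

The code has $n^{(R+o(1))n}$ words. Theorem 4 applies with every $R'\in(1/4,R)$, so $\Delta(\mathcal C)\ge n^{2R-o(1)}$.

The squared minimum distance is at least $n^{1-o(1)}\cdot4A/q^2=n^{1-2R-o(1)}$, and (1) holds with $B=A^2$. Theorem 2 gives $\Delta(\mathcal C)\le n^{2R+o(1)}$. ∎

## VIII. Proofs of Theorems 6 and 7

### A. Proof of Theorem 6

Let $M=|\mathcal U|$ and $s^2=1/(\sqrt n\ln^2n)$. Let $\rho$ be the density of a uniform codeword plus $N(0,\frac{s^2}2I_n)$ noise. Define
$$K(\mathbf y)=\sum_{\mathbf u,\mathbf u'\in\mathcal U}\varphi_s(\mathbf u-\mathbf u'-\mathbf y)=M^2\int\rho(\mathbf x)\rho(\mathbf x+\mathbf y)\,d\mathbf x.$$
By the Cauchy–Schwarz inequality, $K(\mathbf y)\le K(0)$. Give each ordered pair of codewords the probability $\varphi_s(\mathbf u-\mathbf u')/K(0)$, and let $\mu$ be the law of their difference. Its moment generating function is $e^{s^2\|\boldsymbol\theta\|^2/2}K(s^2\boldsymbol\theta)/K(0)$. So $\mu$ is $s$-subgaussian.

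The single test $\mathbf y\in D(\mathbf h)$ accepts the input $0$ with probability at least $1-\lambda$. It accepts every nonzero difference of codewords with probability at most $\lambda$. Lemma 8 gives $\mu(0)\ge1/2$ for large $n$, that is,
$$K(0)\le2M(2\pi s^2)^{-n/2}.$$
On the other hand, Jensen's inequality and the Gaussian bound on differential entropy give
$$\frac{K(0)}{M^2}=\int\rho^2\ge\exp\int\rho\ln\rho\ge\big(2\pi e(A+s^2/2)\big)^{-n/2}.$$
Hence $M\le2\big(e(A+s^2/2)/s^2\big)^{n/2}\le2(3A/s^2)^{n/2}$ for large $n$. ∎

### B. Proof of Theorem 7

Write $\gamma_*=n^{2R}$.

**Achievability.** Put $a_n=\sqrt n\ln n$ and $P=A(1-a_n/n)$. Draw $M=\lfloor(1+P\gamma_*)^{n/2}e^{-2a_n}\rfloor$ independent $N(0,PI_n)$ words.

At noise variance $1/\gamma_*$, the information density equals $\frac n2\ln(1+P\gamma_*)$ plus half the difference of two $\chi^2_n$ variables. Threshold decoding at level $\ln M+a_n$ therefore has expected error at most
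$$2\,\mathbb P(|\chi_n^2-n|\ge a_n)+e^{-a_n}=o(1/n).$$
Delete the words whose decoding error exceeds $1/n$, those that violate (1) with $B=4A^2$, and those with a neighbor within squared distance $n/(2\gamma_*)$. By the inequalities of Markov and Chebyshev and by (11), the expected deleted fraction is $o(1)$.

We obtain a codebook with maximal decoding error at most $1/n$ and log-size $\frac n2\ln(1+A\gamma_*)-O(a_n)$. Passing to a subcode preserves this error bound. Theorem 2 now gives the upper bound on the gap.

**Converse.** Consider a code of size $M$ with both properties, and let $\mathbf X$ be a uniform codeword. We may assume $M\ge((1+A\gamma_*)/e)^{n/2}$, since otherwise the gap exceeds $n/2$.

As in the analysis of transmission codes in [16], we follow the mutual information across noise levels. In the notation of (F1), put
$$I(\gamma)=I(\mathbf X;\mathbf Y_\gamma),\qquad \Psi(\gamma)=\tfrac n2\ln(1+A\gamma)-I(\gamma).$$
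Linear estimation of $\mathbf X$ achieves squared error at most $nA/(1+A\gamma)$. By (F1), $\Psi$ is therefore nonnegative and nondecreasing.

Let $\gamma\in[\gamma_*/16,\gamma_*/8]$. All estimates below are uniform on this interval. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathbf Y_\gamma$. For $\|\mathbf u\|^2\le An$,
$$\varphi_{1/\sqrt\gamma}(\mathbf y-\mathbf u)\le\big(e(1+A\gamma)\big)^{n/2}\varphi_{\sqrt{A+1/\gamma}}(\mathbf y).$$
Multiply by the posterior probability of $\mathbf u$, average over codewords and integrate. Since $e^2<8$, this gives
$$\mathbb P(\mathbf X'=\mathbf X)\le\frac{(e(1+A\gamma))^{n/2}}M=o(1).$$

Take an independent $\mathbf z\sim N(0,\sigma^2I_n)$, and compare the triples
$$(\mathbf X,\mathbf Y_\gamma,\mathbf X'+\mathbf z)\qquad\text{and}\qquad(\mathbf X,\mathbf Y_\gamma,\mathbf Y_\gamma+\mathbf z).$$
In the first triple, the last component lies in $D_{\mathbf X}$ with probability at most $\lambda+o(1)$. In the second, its law given $\mathbf X$ is $N(\mathbf X,(\sigma^2+1/\gamma)I_n)$. By Pinsker's inequality, this is within total variation $O(\sqrt n/\gamma)=o(1)$ of $N(\mathbf X,\sigma^2I_n)$. So it lies in $D_{\mathbf X}$ with probability at least $1-\lambda-o(1)$.

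The divergence of the first triple from the second is thus at least $\kappa-o(1)$. Conditioning on $\mathbf Y_\gamma$ shows that it equals
$$\frac{\mathbb E\|\mathbf X-\mathbf Y_\gamma\|^2}{2\sigma^2}-I(\mathbf X;\mathbf X+\mathbf z\,|\,\mathbf Y_\gamma)=\frac n{2\gamma\sigma^2}-\big(I(\gamma+\sigma^{-2})-I(\gamma)\big).$$
Here we used that the precisions of independent Gaussian observations add. Moreover,
$$\frac n2\ln\frac{1+A(\gamma+\sigma^{-2})}{1+A\gamma}=\frac n{2\gamma\sigma^2}+O(n/\gamma^2),$$
and $n/\gamma^2\to0$. Therefore $\Psi(\gamma+\sigma^{-2})-\Psi(\gamma)\ge\kappa-o(1)$.

Summing over $\lfloor\sigma^2\gamma_*/16\rfloor$ consecutive steps and using monotonicity, we get $\Psi(\gamma_*)\ge(\kappa\sigma^2/16-o(1))\gamma_*$. Fano's inequality with error $1/n$ gives $\ln M\le I(\gamma_*)+O(\ln n)$, and the lower bound on the gap follows. ∎

## IX. Conclusion

On admissible channels, the rate $1/4$ is a limit of random Gaussian codebooks themselves, and of naturally modulated linear codes over prime fields of size at most $n$. It cannot be raised by changing the decoder. Expurgation does raise it: for $1/4<R<1/2$, the cost is $\Theta(n^{2R})$ nats for random codebooks and $n^{2R+o(1)}$ nats for the concatenated Reed–Solomon codes described above.

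Our expurgation is an existence argument, and we do not know whether a subcode of optimal cost can be encoded in polynomial time. The leading constant in Theorem 3 and the behavior at exactly $R=1/4$ also remain open.

## References

[1] I. Vorobyev, C. Deppe, and H. Boche, "Deterministic identification codes for fading channels," arXiv:2404.02723, 2024.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[3] J. JaJa, "Identification is easier than decoding," in *Proc. FOCS*, 1985.

[4] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over fading channels," arXiv:2010.10010, 2020.

[5] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," arXiv:2501.12548, 2025.

[6] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782, 2026.

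[7] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168, 2026.

[8] J. E. W. Huffmann and H. Boche, "Deterministic identification over additive Gaussian channels," arXiv:2608.27243, 2026.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[11] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," in *Proc. FOCS*, 1998.

[12] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[13] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

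[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[16] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971, Sec. XVI.5.
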